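\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\A}{\mathcal{A}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}

\title[A quasi-polynomial stability radius]{A quasi-polynomial stability radius for the hinged Kuramoto--Sivashinsky and Cahn--Hilliard equations with saturated controls}
\author{Claude}
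\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Kuramoto--Sivashinsky and Cahn--Hilliard equations on an interval of large length $L$, with fixed anti-diffusion and a fixed number $m$ of saturated internal actuators. We ask for the largest ball of initial data whose solutions can be kept within $H^2$ distance $L^{-a}$ of zero, where $a>0$ is fixed. For the linearized equation its radius is exponentially small in $L/m$, and so is the radius certified by any stability estimate that is linear in the initial datum. For the nonlinear equations with hinged boundary conditions, $m\geq2$ and the best actuators, we prove that the radius is $\exp(-(\log L)^{2+o(1)})$. The upper bound holds for all actuators and inputs, and also under clamped or Neumann conditions. The lower bound comes from two highly oscillatory actuators and a sampled-data feedback, which give exponential decay with a H\"older bound in the initial datum.
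\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

This paper concerns the size of the perturbations that a few bounded actuators can suppress in the Cahn--Hilliard (CH) and Kuramoto--Sivashinsky (KS) equations. The first equation models the demixing of a binary alloy \cite{CH}. The second models chemical turbulence and wrinkled flame fronts \cite{KT,Siv}. In both, the number of unstable modes of the zero state is proportional to the length of the domain. On a long interval it therefore far exceeds any fixed number of actuators.
\medskip

Let $L,\lambda,\ell>0$ and $\delta,\nu\in\{0,1\}$, and put
\[
\mathcal N(y)=\delta y\partial_xy-\nu\partial_x^2(y^3),\qquad \sat(s)=\max\{-\ell,\min\{s,\ell\}\}.
\]
The KS equation corresponds to $(\delta,\nu)=(1,0)$ and the CH equation to $(\delta,\nu)=(0,1)$. Given actuators $b_1,\dots,b_m$ in the unit ball of $L^2(0,L)$, we consider
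\begin{equation}\label{eq:main}
\begin{cases}
\partial_ty+\lambda\partial_x^2y+\partial_x^4y+\mathcal N(y)=\displaystyle\sum_{k=1}^mb_k(x)\sat(u_k(t)),&t>0,\ x\in(0,L),\\
y(0,x)=y_0(x),&x\in(0,L),
\end{cases}
\end{equation}
with clamped, hinged or Neumann conditions at $x=0$ and $x=L$. These are, respectively,
\begin{subequations}\label{eq:bc}
\begin{align}
y=\partial_xy&=0,\label{eq:clamped}\\
y=\partial_x^2y&=0,\label{eq:hinged}\\
\partial_xy=\partial_x^3y&=0.\label{eq:neumann}
\end{align}
\end{subequations}

Guzm\'an, Labra and Parada \cite[Theorem 4.2]{GLP}, building on \cite{MPW}, treat \eqref{eq:main} when the unstable part of its linearization is stabilizable. They show that a saturated linear feedback gives
\begin{equation}\label{eq:GLP}
\|y(t)\|_{H^2(0,L)}\leq C_0e^{-a_0t}\|y_0\|_{H^2(0,L)}\qquad\text{for }\|y_0\|_{H^2(0,L)}\leq\eps_0.
\end{equation}
The dependence of the constants on $L$ and $m$ is not examined there. Given a tolerance $r$, estimate \eqref{eq:GLP} guarantees that data of size $\min\{\eps_0,r/C_0\}$ stay within distance $r$ of zero. To see how far this can be improved, we study the \emph{stability radius} $\varrho_m(L,r)$. It is the radius of the largest ball of data that can be kept within distance $r$ of zero, with the best $m$ actuators and the best inputs (Definition \ref{def:radius}).
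\medskip

For linear systems with a symmetric generator, it is well known that controlling many modes with few inputs is very costly. This follows from the decay of the eigenvalues of Gramians \cite{Penzl,PZB,Ols}. Consequences for the stabilization of unstable systems appear in \cite{SR} and \cite[Section 5.1]{RAH}. It has also been observed that time-dependent couplings can reduce the cost by orders of magnitude \cite{Li}.

For nonlinear equations, the method of Agrachev and Sarychev \cite{AS} uses the nonlinearity to create new control directions. It gives global approximate controllability on the torus through a few Fourier modes, for KS \cite{Gao} and for CH \cite{HMT}. That method relies on large inputs and large intermediate states, so it gives no information on $\varrho_m$. The global feedback for CH in \cite{EFKR} must be strong enough to dominate all the low modes. We are not aware of earlier work on the asymptotic size of $\varrho_m$ for either nonlinear equation.
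\medskip

Our results hold for fixed $\lambda$ and $\ell$ and for large $L$. We first record a version of the linear obstruction. Whatever the actuators and the feedback, the constant in \eqref{eq:GLP} satisfies $C_0\geq c\,3^{\sqrt\lambda L/(6m)}$ (Theorem \ref{th:linear}). For fixed $m$, an estimate of the form \eqref{eq:GLP} can thus certify only an exponentially small ball.

The main result is that the true radius is far larger, and we determine its order. For KS and CH with hinged conditions, and for fixed $m\geq2$ and $a>0$, we prove
\begin{equation}\label{eq:result}
\exp\big(-C(\log L)^2\log\log L\big)\leq\varrho_m(L,L^{-a})\leq\exp\Big(-c\,\frac{(\log L)^2}{\log\log L}\Big).
\end{equation}
The right inequality (Theorem \ref{th:upper}) is an obstruction for all actuators and all inputs, and it holds under each of the conditions \eqref{eq:bc}. The left inequality (Theorem \ref{th:construction}) is realized by two highly oscillatory actuators and a sampled-data feedback. The closed loop decays exponentially, with $\|y_0\|$ in \eqref{eq:GLP} replaced by a small power of $\|y_0\|$. The nonlinear term, which is an error term in the proof of \eqref{eq:GLP}, thus raises the stability radius from exponentially small to quasi-polynomial in $L$.

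The construction is a quantitative instance of Coron's return method \cite[Chapter 6]{Coron}. Stability estimates with a fractional power of the datum also occur in \cite{CRX}, for Korteweg--de Vries equations whose linearization is not controllable.
\medskip

Section \ref{sec:pre} fixes the setting. Section \ref{sec:limits} proves the two obstructions, and Section \ref{sec:two} constructs the actuators and the feedback. Section \ref{sec:conclusion} discusses what remains open. Some routine estimates are proved in Appendix \ref{sec:app}.

\section{Preliminaries}
\label{sec:pre}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\lambda$ and $\ell$ and may change from line to line. We always assume $L\geq L_0(\lambda,\ell)$, with $L_0$ as large as needed. The $L^2(0,L)$ norm and the Euclidean norm are both written $|\cdot|$. The supremum norm of an input is written $\|\cdot\|_\infty$.

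Under any of the conditions \eqref{eq:bc}, the operator $\A y=-y''''-\lambda y''$ is self-adjoint with compact resolvent. Let $(e_k)$ be an $L^2$-orthonormal basis of eigenfunctions, with eigenvalues $\sigma_k$. The form domain $X$ of $\A$ is, respectively,
\[
H_0^2(0,L),\qquad H^2(0,L)\cap H^1_0(0,L),\qquad\{y\in H^2(0,L):y'(0)=y'(L)=0\}.
\]
Put $\sigma_*=\lambda^2/4$. The quadratic form of $\sigma_*-\A$ is $|y''+\frac\lambda2y|^2$, so $\sigma_k\leq\sigma_*$. We give $X$ the Hilbert norm
\[
\|y\|^2=|y|^2+\big|y''+\tfrac\lambda2y\big|^2=\sum_k(1+\sigma_*-\sigma_k)\,|\langle y,e_k\rangle|^2 .
\]
Since $|y'|^2\leq|y||y''|$ on $X$, this norm is equivalent to the $H^2$ norm, with constants that depend only on $\lambda$. The spectral formula gives
\begin{equation}\label{eq:smooth}
\|e^{t\A}y\|\leq e^{\sigma_*t}\|y\|,\qquad\|e^{t\A}f\|\leq C(1+t^{-1/2})e^{\sigma_*t}|f|.
\end{equation}
We write $-\mathcal N(y)=\delta B_1(y,y)+\nu B_2(y,y,y)$, where
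\[
B_1(v_0,v_1)=-\tfrac12\partial_x(v_0v_1),\qquad B_2(v_0,v_1,v_2)=\partial_x^2(v_0v_1v_2).
\]
The embedding $H^1(0,L)\subset L^\infty(0,L)$ is uniform for $L\geq1$. Hence
\begin{equation}\label{eq:multi}
|B_h(v_0,\dots,v_h)|\leq C\|v_0\|\cdots\|v_h\|,\qquad h=1,2.
\end{equation}
By a solution we mean a mild solution that is continuous with values in $X$. By \eqref{eq:smooth}, \eqref{eq:multi} and the contraction principle, it exists and is unique as long as its norm stays bounded.

\begin{definition}\label{def:radius}
Given the actuators, a datum $y_0\in X$ is \emph{$r$-viable} if, for some measurable input, the solution of \eqref{eq:main} is global and satisfies $\|y(t)\|\leq r$ for all $t\geq0$. The \emph{stability radius} $\varrho_m(L,r)$ is the supremum of the $\rho\geq0$ with the following property: for some $b_1,\dots,b_m$ with $|b_k|\leq1$, every $y_0$ with $\|y_0\|\leq\rho$ is $r$-viable.
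\end{definition}

An upper bound on $\varrho_m$ therefore applies to every feedback law, whether static, dynamic or discontinuous.

Finally, let $E$ be the span of the eigenfunctions with $\sigma_k>\sigma_*/2$. Let $\Pi$ be the spectral projection onto $E$, and let $n=\dim E$. Then
\begin{equation}\label{eq:n}
\sqrt\lambda L/6\leq n\leq CL.
\end{equation}
Indeed, under \eqref{eq:hinged} or \eqref{eq:neumann} we have $\sigma_k=\lambda\xi_k^2-\xi_k^4$ with $\xi_k=k\pi/L$. The condition $\sigma_k>\sigma_*/2$ says that $\xi_k/\sqrt\lambda$ lies in $(\sin\frac\pi8,\cos\frac\pi8)$, an interval of length greater than $\pi/6$. The clamped form domain has codimension two in the hinged one, so by the min-max principle the two counts differ by at most two.

\section{Limitations for arbitrary saturated controls}
\label{sec:limits}

In this section the boundary condition is any of \eqref{eq:bc}, and $\delta,\nu\in\{0,1\}$ and $m\geq1$ are arbitrary. The first result covers estimates of the form \eqref{eq:GLP} and the linear equation.

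\begin{theorem}\label{th:linear}
Let $L\geq L_0$.
\begin{enumerate}
\item Fix any $m$ actuators. Suppose that every sufficiently small $y_0\in E$ admits an input for which $\sup_{t\geq0}\|y(t)\|\leq C_0\|y_0\|$. Then $C_0\geq c\,3^{\sqrt\lambda L/(6m)}$.
\item If $\delta=\nu=0$, then $\varrho_m(L,r)\leq C\,3^{-\sqrt\lambda L/(6m)}\min\{r,m\}$ for every $r>0$.
\end{enumerate}
\end{theorem}

The second result assumes no particular form of stability estimate and allows any use of the nonlinearity.

\begin{theorem}\label{th:upper}
Let $L\geq L_0$ and $\exp(-(\log L)^3)\leq r\leq(\log L)^{-10}$. Then
\[
\varrho_m(L,r)\leq r^{\,c\log L/\log(m\log L)}.
\]
\end{theorem}

\subsection{The exponential barrier}

\begin{proof}[Proof of Theorem \ref{th:linear}]
We claim that there is $p\in E$ with $|p|=1$ such that every solution bounded on $[0,\infty)$ satisfies
\begin{equation}\label{eq:dual}
|\langle p,y_0\rangle|\leq3^{1-n/m}\sup_{t\geq0}|\Pi y(t)|+\frac2{\sigma_*}\sup_{t\geq0}|\mathcal N(y(t))|.
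\end{equation}
This is trivial if $n\leq m$. Otherwise put $J=\lceil n/m\rceil-1\geq1$ and $s=3\sigma_*/4$. Since $Jm<n$, we can choose $p$ orthogonal to $(s-\A)^i\Pi b_k$ for all $i<J$ and $k\leq m$. Set
\[
\phi(t)=e^{-st}\sum_{i=0}^{J-1}\frac{t^i}{i!}(s-\A)^ip .
\]
Then $\langle\phi(t),b_k\rangle=0$ for all $t$ and $k$, and
\[
\dot\phi+\A\phi=-e^{-st}\frac{t^{J-1}}{(J-1)!}(s-\A)^Jp.
\]
On $E$ the operator $s-\A$ has norm at most $s/3$. Hence $|\phi(t)|\leq e^{-\sigma_*t/2}$ and $\int_0^\infty|\dot\phi+\A\phi|\,dt\leq3^{-J}$. Integrating the identity
\[
\frac{d}{dt}\langle\phi,y\rangle=\langle\dot\phi+\A\phi,\Pi y\rangle-\langle\phi,\mathcal N(y)\rangle
\]
over $(0,\infty)$ gives \eqref{eq:dual}.

For (1), take $y_0=\eps p$ and note that $\|p\|\leq C$. Divide \eqref{eq:dual} by $\eps$ and let $\eps\to0$. By \eqref{eq:multi} the last term disappears, so $1\leq C3^{-n/m}C_0$.

For (2), a bounded solution of the linear equation satisfies
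\[
\Pi y(t)=-\int_t^\infty e^{(t-t')\A}\sum_k\Pi b_k\sat(u_k(t'))\,dt',
\]
so $|\Pi y(t)|\leq2m\ell/\sigma_*$. By \eqref{eq:dual}, an $r$-viable multiple of $p$ has norm at most $C3^{-n/m}\min\{r,m\}$. Both assertions now follow from \eqref{eq:n}.
\end{proof}

\subsection{Low-rank approximation of the Green operator}

To prove Theorem \ref{th:upper}, we show that all small trajectories starting in $E$ begin very close to one subspace of low dimension. The linear ingredient is the analyticity of the semigroup, in the spirit of the low-rank bounds of \cite{Penzl}. A related principle for general holomorphic maps is proved in \cite{CD}.

For $0\leq\alpha\leq\sigma_*$, let $P_{\leq\alpha}$ and $P_{>\alpha}$ be the spectral projections of $\A$. Set
\[
G_\alpha(t)=\begin{cases}e^{t\A}P_{\leq\alpha},&t>0,\\-e^{t\A}P_{>\alpha},&t<0.\end{cases}
\]

\begin{lemma}\label{lem:rank}
Let $0<\eta\leq1/2$ and $1\leq T\leq1/\eta$. There are a subspace $\mathcal F\subset\mathcal L(L^2,X)$ of dimension at most $C\log^2(1/\eta)$ and a piecewise polynomial map $F:[-T,T]\to\mathcal F$ such that
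\[
\int_{-T}^T\|e^{-\alpha t}G_\alpha(t)\|_{\mathcal L(L^2,X)}\,dt\leq CT,\qquad
\int_{-T}^T\|e^{-\alpha t}G_\alpha(t)-F(t)\|_{\mathcal L(L^2,X)}\,dt\leq CT\eta .
\]
\end{lemma}

\begin{proof}
Up to a sign and a spectral projection, $e^{-\alpha t}G_\alpha(t)$ equals $e^{-|t||\A-\alpha|}$. We have $1+\sigma_*-\sigma_k\leq C(1+|\sigma_k-\alpha|)$. Hence the holomorphic map $z\mapsto e^{-z|\A-\alpha|}\in\mathcal L(L^2,X)$ has norm at most $C(1+(\operatorname{Re}z)^{-1/2})$ for $\operatorname{Re}z>0$. This gives the first bound.

Put $F=0$ for $|t|<\eta^2$, which contributes $C\eta$ to the second integral. Cover $\eta^2\leq|t|\leq T$ by $O(\log(1/\eta))$ intervals $\pm[s,2s]$. On each of them, let $F$ be the Taylor polynomial of degree $\lceil\log_2(1/\eta)\rceil$ at the midpoint. Cauchy's estimates on a disc of radius $s$ bound the error by $C\eta(1+|t|^{-1/2})$. Take for $\mathcal F$ the span of all the Taylor coefficients used.
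\end{proof}

\subsection{Nonlinear case}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Fix the actuators and set
\[
M=m(\log L)^{12},\qquad D=\Big\lfloor\frac{\log n}{3\log M}\Big\rfloor\leq\log L .
\]
Since $1+D/2\geq\log n/(6\log M)$, it suffices to show that a ball of $r$-viable data has radius at most $r^{1+D/2}$. This is trivial if $D=0$. So let $D\geq1$, which implies $m\leq n\leq CL$. Define
\[
\alpha_1=\frac{\sigma_*}{2D},\qquad T=\frac{\log(1/r)}{\alpha_1},\qquad\eta=\frac{r^{D+2}}L,\qquad\psi(t)=r^{1/2}e^{\alpha_1t}.
\]
Then $1\leq T\leq1/\eta$ and $\log(1/\eta)\leq C(\log L)^4$.

We construct subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_D$ of $X$, with $\dim V_i\leq M^{3i-2}$ for $i\geq1$, that have the following property. Every solution with $y_0\in E$ and $\sup_t\|y(t)\|\leq r$ satisfies
\begin{equation}\label{eq:ind}
\dist_X(y(t),V_i)\leq r\,\psi(t)^i,\qquad0\leq t\leq T.
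\end{equation}
This holds for $i=0$. Suppose that $V_0,\dots,V_i$ have been constructed and that $i<D$.
\smallskip

\emph{Splitting the source.} Let $\pi_a$ be the orthogonal projection of $X$ onto $V_a$. Write $y=y^{(0)}+\dots+y^{(i)}$, where $y^{(a)}=(\pi_{a+1}-\pi_a)y\in V_{a+1}$ for $a<i$ and $y^{(i)}=y-\pi_iy$. By \eqref{eq:ind} and $\|y\|\leq r$,
\[
\|y^{(a)}(t)\|\leq r\min\{1,\psi(t)\}^a,\qquad0\leq a\leq i.
\]
Expand $-\mathcal N(y)$ into terms $B_h(y^{(a_0)},\dots,y^{(a_h)})$. Let $f_2$ be the sum of the terms with $a_0+\dots+a_h\geq i$. Let $f_1$ be the sum of the other terms and of the control term. Then $\dot y=\A y+f_1+f_2$, and \eqref{eq:multi} gives
\[
|f_2(t)|\leq CD^3r^2\psi(t)^i,\qquad|f_1(t)|\leq m\ell+CD^3r^2\leq CL.
\]
Moreover, $f_1(t)$ belongs to the space $W$ spanned by the $b_k$ and by the sets $B_h(V_{a_0+1},\dots,V_{a_h+1})$ with $a_0+\dots+a_h\leq i-1$. This space does not depend on the solution. Since $\dim V_{a+1}\leq M^{3a+1}$ and $h\leq2$, we have $\dim W\leq m+2D^3M^{3i}$.
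\smallskip

\emph{The next subspace.} Apply Lemma \ref{lem:rank} with $\alpha=(i+1)\alpha_1$, and put $V_{i+1}=V_i+\operatorname{span}(\mathcal FW)$. Then
\[
\dim V_{i+1}\leq M^{3i}+C(\log L)^8(m+2D^3M^{3i})\leq Cm(\log L)^{11}M^{3i}\leq M^{3i+1}.
\]
Since $\alpha\leq\sigma_*/2$ and $y_0\in E$, we have $P_{\leq\alpha}y_0=0$. We integrate $P_{\leq\alpha}y$ forward from time $0$ and $P_{>\alpha}y$ backward from time $T$. This gives
\[
y(t)=e^{(t-T)\A}P_{>\alpha}y(T)+\int_0^TG_\alpha(t-s)\big(f_1(s)+f_2(s)\big)\,ds.
\]
The first term has norm at most $re^{\alpha(t-T)}=r^{i+2}e^{\alpha t}$. If we replace $G_\alpha(t-s)$ by $e^{\alpha(t-s)}F(t-s)$ in the integral of $f_1$, we obtain an element of $V_{i+1}$. Using Lemma \ref{lem:rank} and $\psi(s)^i\leq r^{i/2}e^{\alpha s}$, we find
\[
\dist_X(y(t),V_{i+1})\leq\big(r^{i+2}+CT\eta L+CTD^3r^{2+i/2}\big)e^{\alpha t}\leq CTD^3r^{1/2}\cdot r\,\psi(t)^{i+1}.
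\]
Now $TD^3r^{1/2}\leq C(\log L)^4r^{1/2}\log(1/r)\leq C\log\log L/\log L$. For large $L$ this proves \eqref{eq:ind} for $i+1$.
\smallskip

\emph{Conclusion.} We have $\dim V_D\leq M^{3D-2}<n$, so some line in $E$ is orthogonal in $X$ to $V_D$. If $y_0$ lies on this line and is $r$-viable, then \eqref{eq:ind} at $t=0$ gives $\|y_0\|\leq r^{1+D/2}$.
\end{proof}

\section{Stabilization with two saturated controls}
\label{sec:two}

We now show that Theorem \ref{th:upper} is nearly attained. By a \emph{sampled-data feedback} we mean a law that reads the state at a sampling time and computes from it the next sampling time and the inputs up to that time.

\begin{theorem}\label{th:construction}
Consider the KS or the CH equation with the hinged conditions \eqref{eq:hinged}. There is $C_1=C_1(\lambda,\ell)$ such that, for every $L\geq L_0$, there exist
\begin{itemize}
\item two trigonometric polynomials $b_1,b_2$ with $|b_1|=|b_2|=1$,
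\item an exponent $\theta\geq c/\log L$,
\item a sampled-data feedback whose sampling intervals have length at least $2$,
\end{itemize}
with the following property. If $y_0\in X$ and
\[
\|y_0\|\leq\rho_L:=\exp\big(-C_1(\log L)^2\log\log L\big),
\]
then the inputs are piecewise constant and bounded by $\ell$, and the solution of \eqref{eq:main} satisfies
\begin{equation}\label{eq:holder}
\|y(t)\|\leq e^{-\theta t}\|y_0\|^\theta,\qquad t\geq0.
\end{equation}
\end{theorem}

No stabilizability assumption on the linearization is made, and no large length is excluded.

\begin{corollary}\label{cor:main}
For the KS or the CH equation with hinged conditions, fix $m\geq2$ and $a>0$. Then \eqref{eq:result} holds for large $L$, where the constants and the threshold for $L$ may also depend on $m$ and $a$. In particular,
\[
\varrho_m(L,L^{-a})=\exp\big(-(\log L)^{2+o(1)}\big)\qquad\text{as }L\to\infty.
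\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{th:upper} with $r=L^{-a}$. The lower bound follows from \eqref{eq:holder}, because $\rho_L^\theta\leq L^{-c\log\log L}\leq L^{-a}$ for large $L$.
\end{proof}

In the proof of Theorem \ref{th:construction}, neither actuator acts directly on an unstable mode. The first creates a small, spatially periodic background. The second excites one high frequency for each low mode. A suitably timed train of background pulses carries a chosen one of these frequencies down to its low mode in $O(\log L)$ interactions, while dissipation suppresses the competing paths. Each interaction costs a factor $L^{-O(\log\log L)}$, which accounts for the size of $\rho_L$.

\subsection{The actuators}

Put $h=1$ for KS and $h=2$ for CH, and write $B=B_h$. We index the modes by frequency:
\[
e_k=\sqrt{2/L}\,\sin(\xi_kx),\qquad\xi_k=k\pi/L,\qquad\sigma_k=\lambda\xi_k^2-\xi_k^4.
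\]
The modes with $\sigma_k\geq-2$ are $e_1,\dots,e_N$, where $cL\leq N\leq CL$. Let $P$ be the spectral projection onto their span, which we identify with $\mathbb R^N$, and let $Q=I-P$. On this span the norms $|\cdot|$ and $\|\cdot\|$ are equivalent, uniformly in $L$. Set
\begin{gather*}
K=\lceil L\rceil^2,\qquad d=2\lceil\log_2N\rceil,\qquad q=hd,\qquad R=2q,\qquad\Lambda=L^{\log\log L},\\
k_i=KR^i,\qquad t_i=\xi_{k_i}^{-4}\quad(0\leq i\leq2d),\qquad t_*=t_{2d}.
\end{gather*}
The numbers $d$, $q$ and $R$ are comparable to $\log L$. Also $k_i\leq\Lambda^C$, $t_{i-1}=R^4t_i$ and $\Lambda^{-C}\leq t_i\leq L^{-4}$.

Cut $\{1,\dots,2d\}$ into $d/2$ blocks of four consecutive integers. From each block select either the two outer or the two inner elements. This produces $2^{d/2}\geq N$ sets. All of them have $d$ elements, and \emph{all have the same sum}. Choose $N$ distinct sets $S_1,\dots,S_N$ among them and define
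\[
b_1=\frac1{\sqrt{2d}}\sum_{i=1}^{2d}e_{k_i},\qquad
b_2=\frac1{\sqrt N}\sum_{j=1}^Ne_{\kappa_j},\qquad\kappa_j=j+h\sum_{i\in S_j}k_i .
\]

The background $Y=Y[v]$ and the linearization around it are given by
\begin{align}
\dot Y&=\A Y+B(Y,\dots,Y)+b_1v(t),\qquad Y(0)=0,\label{eq:Y}\\
\dot w&=\A w+(h+1)B(Y,\dots,Y,w)+b_2u(t).\label{eq:w}
\end{align}
In these two equations we allow complex inputs and complexify the spaces. For $0\leq j\leq N$, let $Z_j$ be the closed span in $X$ of the $e_k$ with $k\geq1$ and $k\equiv\pm j\pmod K$. Put $Z=Z_1\oplus\dots\oplus Z_N$. Every frequency $k$ in $Z_0$ or in $QZ$ satisfies $k\geq K/2$. For such $k$,
\begin{equation}\label{eq:fast}
-\xi_k^4\leq\sigma_k\leq-\xi_k^4/2\leq-3\mu,\qquad\mu:=L^4.
\end{equation}
Let $\omega=\sigma_*+1$. The following estimates are proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:basic}
Let $v,\tilde v$ be complex inputs with $\|v\|_\infty,\|\tilde v\|_\infty<2$.
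\begin{enumerate}
\item The solution $Y[v]$ is global, takes values in $Z_0$ and is holomorphic in $v$. It satisfies $\|Y[v](t)\|\leq CL^{-2}\|v\|_\infty$. If $v=\tilde v$ on $[s,t]$, then
\[
\|Y[v](t)-Y[\tilde v](t)\|\leq Ce^{-\mu(t-s)}\|Y[v](s)-Y[\tilde v](s)\|.
\]
\item Let $\omega'\geq\omega$ and $f_0\geq0$. Suppose that $\dot\chi=\A\chi+f$ on $[0,T]$, with $|f(t)|\leq L^{-1}\|\chi(t)\|+f_0e^{\omega't}$. Then $\|\chi(t)\|\leq C(\|\chi(0)\|+f_0)e^{\omega't}$ on $[0,T]$.
\item The solution of \eqref{eq:w} is holomorphic in $v$. If $w(0)\in Z$, then $w$ stays in $Z$. If in addition $v=u=0$ on $[s,t]$, then $\|Qw(t)\|\leq Ce^{-\mu(t-s)/2}\|w(s)\|$.
\end{enumerate}
\end{lemma}

\subsection{Transfer to the low modes}

Write a sine series as $y=-\mathrm i\sum_{k\in\mathbb Z}\hat y_ke^{\mathrm i\xi_kx}$ with $\hat y_{-k}=-\hat y_k$. The function $e_k$ has coefficients $\pm(2L)^{-1/2}$ at the frequencies $\pm k$. The $k$-th coefficient of $B(v_0,\dots,v_h)$ is
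\[
\beta_h\,\xi_k^h\,(\hat v_0*\dots*\hat v_h)_k,\qquad\beta_1=-\tfrac12,\quad\beta_2=1.
\]

Replace $v$ by $zv$ with $z\in\mathbb C$, take $w(0)=0$, and iterate Duhamel's formula in \eqref{eq:Y} and \eqref{eq:w}. The coefficient of $z^p$ in $\hat w_j(t)$ is then a finite sum of integrals indexed by labelled planar rooted trees. Each node carries a frequency and a time. The times are integrated over $[0,t]$, and the integrand is the product of the following factors.
\begin{itemize}
\item One leaf is \emph{marked}. It carries a frequency $k$ of $b_2$, a time $s$ and the factor $(\hat b_2)_ku(s)$. Each of the $p$ other leaves carries a frequency $k$ of $b_1$, a time $s$ and the factor $(\hat b_1)_kv(s)$.
\item Each internal node has $h+1$ children. It carries the sum $k$ of their frequencies, a time later than theirs and the factor $\beta_h\xi_k^h$.
\item Each node with frequency $k$ and time $s$ contributes the propagator $e^{\sigma_k(s'-s)}$, where $s'$ is the time of its parent. For the root, $k=j$ and $s'=t$.
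\end{itemize}

\begin{lemma}\label{lem:order}
Let $w(0)=0$. For all bounded $v,u$ and all $t\geq0$, the function $z\mapsto Pw(t)$ vanishes to order at least $q$ at $z=0$. In a tree with $p=q$ and root frequency $j\in\{1,\dots,N\}$, the marked leaf has frequency $\kappa_j$. The other leaves consist of exactly $h$ copies of $-k_i$ for each $i\in S_j$.
\end{lemma}

\begin{proof}
The frequencies of $b_1$ are multiples of $K$, and $K>2N$. So the marked leaf must have frequency $\kappa_j$. Let $n_i$ be the number of leaves $-k_i$ minus the number of leaves $+k_i$. Then
\[
\sum_{i=1}^{2d}\big(n_i-h\one_{S_j}(i)\big)R^i=0.
\]
If $p\leq q$, the coefficients in this sum have modulus at most $q+h<R$. The lowest nonzero coefficient would be divisible by $R$, so they all vanish. Hence $p\geq\sum_i|n_i|=q$, and equality forces the stated list of leaves.
\end{proof}

We work in time slots of length $\tau=1/K$. A \emph{pattern} is an input of the form
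\[
v_{\mathbf c}=\sum_{l=1}^{2d}c_l\one_{[t_l,t_l+t_*]},\qquad\mathbf c\in[-1,1]^{2d}.
\]
Its pulses are disjoint and lie in $[0,\tau/2]$. Let $v$ be a pattern multiplied by a complex number of modulus at most one. We define a matrix $\bD[v]$ and a vector $g[v]$ through \eqref{eq:w}:
\begin{align*}
\bD[v]w(0)&=Pw(\tau)&&\text{when }w(0)\in PX\text{ and }u=0,\\
g[v]&=Pw(\tau)&&\text{when }w(0)=0\text{ and }u=\one_{[0,t_*]}.
\end{align*}
When $u=0$ we have $|\frac d{dt}Pw|\leq C\|w\|$. So Lemma \ref{lem:basic} gives $\bD[v]=\mathbf I+O(\tau)$ in operator norm, and it also gives $|g[v]|\leq C$. In particular, products of at most $K$ such matrices are bounded by $C$, and so are their inverses. Put $\tilde g[v]=\bD[v]^{-1}g[v]$.

The next lemma is the core of the construction. It says that one slot suffices to act on any prescribed linear functional of the low modes.

\begin{lemma}\label{lem:slot}
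Let $0<\eps\leq1/2$. Every pattern $v$ satisfies $|\tilde g[\eps v]|\leq C\eps^q$. For every unit vector $\bp\in\mathbb R^N$, there is a pattern $v$ with
\[
|\bp^\top\tilde g[\eps v]|\geq\Lambda^{-Cd}\eps^q.
\]
\end{lemma}

\begin{proof}
The first assertion follows from Lemma \ref{lem:order} and the Schwarz lemma.

For the second, consider the coefficient of $z^q$ in the $j$-th component of $g[zv_{\mathbf c}]$. It is a homogeneous polynomial of degree $q$ in $\mathbf c$. Let $\Gamma_{jj'}$ be the coefficient of $\prod_{l\in S_{j'}}c_l^h$ in this polynomial. We first prove that
\begin{equation}\label{eq:Gamma}
|\Gamma_{jj}|\geq\Lambda^{-Cd},\qquad|\Gamma_{jj'}|\leq\Lambda^{Cd}e^{-R^4/2}\quad(j\neq j').
\end{equation}
Note that $R^4\geq c(\log L)^4$, whereas $d\log\Lambda\leq C(\log L)^2\log\log L$. So $e^{-R^4/2}$ is negligible compared with any fixed power of $\Lambda^{-d}$.
\smallskip

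\emph{Step 1: late interactions are negligible.} Up to the factor $\sqrt{2L}$, the number $\Gamma_{jj'}$ is a sum over the trees of Lemma \ref{lem:order}. In these trees each unmarked leaf is also assigned a pulse $l\in S_{j'}$ that contains its time, and each such pulse is used exactly $h$ times. A tree has $d$ internal nodes, so there are at most $C^d(q+1)(2d)^{2q}\leq\Lambda^C$ terms. Every factor of an integrand is at most $\Lambda^C$, and there are $O(d)$ factors. Every domain of integration has volume at most one.

Call the path from the marked leaf to the root the \emph{spine}. An unmarked leaf \emph{joins} the spine at its first ancestor on it. The frequency of a spine node equals $j$ plus the sum of the $k_i$ over the leaves $-k_i$ that have not yet joined.

Suppose that a leaf $-k_i$ joins at a time $\geq t_{i-1}$. Then the frequency along the spine is at least $k_i$ throughout $[t_*,t_{i-1}]$. By \eqref{eq:fast}, the corresponding propagators have product at most
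\[
\exp\Big(-\frac{t_{i-1}-t_*}{2t_i}\Big)\leq e^{-(R^4-1)/2}.
\]
These parts of the integrals contribute at most $\Lambda^{Cd}e^{-R^4/2}$ in total.
\smallskip

\emph{Step 2: the remaining terms.} In the remaining parts, each leaf $-k_i$ joins before time $t_{i-1}$. If this leaf is assigned the pulse $l$, then $t_l<t_{i-1}$, that is, $l\geq i$. Summed over the unmarked leaves, the indices $l$ give $h\sum_{l\in S_{j'}}l$ and the indices $i$ give $h\sum_{i\in S_j}i$. These two sums are equal. Hence $l=i$ for every leaf, and $j=j'$. This proves the second inequality in \eqref{eq:Gamma}.

Now let $j=j'$. Each leaf $-k_i$ joins during $[t_i,t_{i-1})$, and these intervals are disjoint. So the leaves that join at a given spine node all have the same frequency. At least $h$ leaves join at each internal spine node, and only $h$ leaves have a given frequency. Therefore the spine has one internal node for each $i\in S_j$, in decreasing order of $i$, and the $h$ leaves $-k_i$ are children of that node. All spine frequencies are positive, so all the remaining integrands have the sign of $(-1)^q\beta_h^d$. There is no cancellation among them.

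For a lower bound, keep one such tree and restrict the time of the node with index $i$ to $[2t_i,3t_i]$. The ordering constraints on the times then hold automatically. The spine propagator that enters this node has frequency at most $3k_i$ and lasts at most $3t_i$. By \eqref{eq:fast} it is bounded below by an absolute constant. The same is true of the propagators of the leaves $-k_i$ and of the root. All the other factors, and the lengths of all the intervals of integration, are at least $\Lambda^{-C}$ in modulus. The integral is therefore at least $\Lambda^{-Cd}$ in modulus. Together with Step 1, this proves \eqref{eq:Gamma}.
\smallskip

\emph{Step 3: choice of the pulses.} Let $\Phi(\mathbf c)$ be the coefficient of $z^q$ in $\bp^\top\tilde g[zv_{\mathbf c}]$. Choose $j'$ with $|\bp_{j'}|\geq N^{-1/2}$. Since $\bD[0]=\operatorname{diag}(e^{\tau\sigma_j})$, the coefficient of $\prod_{l\in S_{j'}}c_l^h$ in $\Phi$ is $\sum_j\bp_je^{-\tau\sigma_j}\Gamma_{jj'}$. By \eqref{eq:Gamma} its modulus is at least $\Lambda^{-Cd}$.

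Take $q$ signs $s_{l,1},\dots,s_{l,h}\in\{-1,1\}$, $l\in S_{j'}$. Set $c_l=(s_{l,1}+\dots+s_{l,h})/h$ for $l\in S_{j'}$, and $c_l=0$ otherwise. Multiply $\Phi(\mathbf c)$ by the product of all the signs and average over the signs. Since $\Phi$ is homogeneous of degree $q$, the result is the coefficient above times $(h!/h^h)^d\geq2^{-d}$. Hence $|\Phi(\mathbf c)|\geq\Lambda^{-Cd}$ for some $\mathbf c\in[-1,1]^{2d}$.
\smallskip

\emph{Step 4: choice of the amplitude.} For this $\mathbf c$, the function
\[
\varphi(z)=(\eps z)^{-q}\,\bp^\top\tilde g[\eps zv_{\mathbf c}]
\]
is holomorphic and bounded by $C$ in $|z|<2$, and $\varphi(0)=\Phi(\mathbf c)$. The two-constants theorem \cite[Section 4.3]{Ransford} gives
\[
|\varphi(0)|\leq\Big(\sup_{|z|<2}|\varphi|\Big)^{1-\vartheta}\Big(\max_{[1/2,1]}|\varphi|\Big)^{\vartheta}.
\]
Here $\vartheta\in(0,1)$ is an absolute constant, namely the harmonic measure at $0$ of the slit $[1/2,1]$ in the slit disc. So $|\varphi(z)|\geq\Lambda^{-Cd}$ for some $z\in[1/2,1]$. The pattern $zv_{\mathbf c}$ has the required property, because $z^q\geq2^{-q}$.
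\end{proof}

\subsection{Control of the linearized system}

We now concatenate $K$ slots. The patterns are chosen one at a time so as to increase the determinant of a Gramian, as in sequential experimental design \cite{Wynn}.

\begin{proposition}\label{prop:linear}
For every $0<\eps\leq1/2$ there is a real piecewise constant input $u_1$, supported in $[0,1]$ and with $\|u_1\|_\infty\leq\eps$, that has the following property. For all $T\geq1$ and $y_0\in X$, there is a real piecewise constant input $u_2$, supported in $[0,1]$ and linear in $Py_0$, such that
\[
\|u_2\|_\infty\leq\Lambda^{Cd}\eps^{-q}\|y_0\|,\qquad Pw(T)=-Pe^{T\A}y_0.
\]
Here $w$ solves \eqref{eq:w} with $Y=Y[u_1]$, $u=u_2$ and $w(0)=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: selection of the patterns.} For patterns $v_1,\dots,v_K$, write $\bD_\alpha=\bD[\eps v_\alpha]$ and
\[
\mathbf x_\alpha=\eps^{-q}(\bD_{\alpha-1}\cdots\bD_1)^{-1}\tilde g[\eps v_\alpha]\in\mathbb R^N.
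\]
By Lemma \ref{lem:slot} we have $|\mathbf x_\alpha|\leq C$. The same lemma provides $\gamma=\Lambda^{-Cd}$ such that, given $v_1,\dots,v_{\alpha-1}$ and a unit vector $\bp$, some $v_\alpha$ gives $|\bp^\top\mathbf x_\alpha|\geq\gamma$. Put
\[
\bW_\alpha=\tfrac12\gamma^2\mathbf I+\mathbf x_1\mathbf x_1^\top+\dots+\mathbf x_\alpha\mathbf x_\alpha^\top.
\]
At step $\alpha$, take for $\bp$ an eigenvector of the least eigenvalue of $\bW_{\alpha-1}$.

Suppose that the least eigenvalue of $\bW_K$ were at most $\gamma^2$. The same would then hold for every $\bW_\alpha$, and so
\[
\det\bW_\alpha=\big(1+\mathbf x_\alpha^\top\bW_{\alpha-1}^{-1}\mathbf x_\alpha\big)\det\bW_{\alpha-1}\geq2\det\bW_{\alpha-1}.
\]
This would give $2^K(\gamma^2/2)^N\leq(CK)^N$. That is impossible, since $K\geq L^2$ and $N\log(CK/\gamma^2)\leq CL(\log L)^3$. Therefore
\begin{equation}\label{eq:gram}
\sum_{\alpha=1}^K\mathbf x_\alpha\mathbf x_\alpha^\top\succeq\tfrac12\gamma^2\mathbf I.
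\end{equation}

For $|z|\leq1$, let $\widetilde\bG(z)$ be the $N\times K$ matrix with columns
\[
\bD[zv_K]\cdots\bD[zv_{\alpha+1}]\,g[zv_\alpha],\qquad1\leq\alpha\leq K.
\]
At $z=\eps$ these columns equal $\eps^q\bD_K\cdots\bD_1\mathbf x_\alpha$. By \eqref{eq:gram}, the $N$-th singular value of $\widetilde\bG(\eps)$ is at least $c\gamma\eps^q$.
\smallskip

\emph{Step 2: interaction between slots.} Let $v$ be the input that plays the pattern $v_\alpha$ in the slot $[(\alpha-1)\tau,\alpha\tau]$, for each $\alpha$, and vanishes after time $1$. For $|z|\leq1$, let $w_\alpha$ solve \eqref{eq:w} with $Y=Y[zv]$, $w_\alpha(0)=0$ and
\[
u=\one_{I_\alpha},\qquad I_\alpha=[(\alpha-1)\tau,(\alpha-1)\tau+t_*].
\]
Let $\bG(z)$ be the matrix with columns $e^{-(T-1)\A}Pw_\alpha(T)$. Put $\eta=e^{-\mu\tau/4}\leq e^{-L^2/8}$.

By Lemma \ref{lem:basic} we have $\|w_\alpha\|\leq C$ on $[0,1]$. Both inputs vanish in the second half of each slot. Hence $\|Y\|+\|Qw_\alpha\|\leq C\eta$ at the end of each slot. By Lemma \ref{lem:basic}(1), within any slot $Y$ differs by at most $C\eta$ from the background generated by the pattern of that slot alone.

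We apply Lemma \ref{lem:basic}(2) to the difference of the corresponding solutions of \eqref{eq:w}. This gives
\begin{align*}
Pw_\alpha(\alpha\tau)&=g[zv_\alpha]+O(\eta),\\
Pw_\alpha(\alpha'\tau)&=\bD[zv_{\alpha'}]\,Pw_\alpha((\alpha'-1)\tau)+O(\eta),\qquad\alpha<\alpha'\leq K.
\end{align*}
For $t\geq1$, the derivative of $e^{-(t-1)\A}Pw_\alpha(t)$ is bounded by
\[
Ce^{2(t-1)}\|Y(t)\|\,\|w_\alpha(t)\|\leq C\eta\,e^{(2+\omega-\mu)(t-1)}.
\]
Consequently $\bG(z)-\widetilde\bG(z)$ has norm at most $CK^2\eta$ for $|z|\leq1$, uniformly in $T$.

Both matrices vanish to order $q$ at $z=0$, by Lemma \ref{lem:order}. By the Schwarz lemma, their difference at $z=\eps$ has norm at most $CK^2\eta\,\eps^q$. Since $K^2\eta/\gamma\to0$ as $L\to\infty$, the real matrix $\bG(\eps)$ has a right inverse $\bG^+$ of norm at most $C\gamma^{-1}\eps^{-q}$. It remains to set
\[
u_1=\eps v,\qquad u_2=\sum_{\alpha=1}^K\mathbf a_\alpha\one_{I_\alpha},\qquad\mathbf a=-\bG^+Pe^{\A}y_0 .\qedhere
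\]
\end{proof}

\subsection{Nonlinear case}

\begin{proof}[Proof of Theorem \ref{th:construction}]
We describe one sampling interval. If the sampled state is zero, the inputs are zero from then on. Otherwise call this state $y_0$, assume $\rho=\|y_0\|\leq\rho_L$, and set
\[
\theta=\frac1{4q},\qquad\eps=\rho^\theta,\qquad T=\frac{\log(1/\eps)}{2\omega+2}.
\]
If $C_1$ is large enough, then $\eps\leq\Lambda^{-1}$. In particular $T\geq c\log L\geq2$. On $[0,T]$ we apply the inputs of Proposition \ref{prop:linear}. After increasing $C_1$, we have
\[
\|u_1\|_\infty\leq\eps,\qquad\|u_2\|_\infty\leq\Lambda^{Cd}\rho^{3/4}\leq\rho^{2/3}\leq\eps^2.
\]
Both inputs are therefore below the saturation level. We claim that
\begin{equation}\label{eq:cycle}
\|y(t)\|\leq e^{-t}\rho^\theta\quad(0\leq t\leq T),\qquad\|y(T)\|\leq e^{-T}\rho.
\end{equation}

Let $Y=Y[u_1]$ and $\chi=y-Y$. Since $u_1=0$ after time $1$, Lemma \ref{lem:basic}(1) gives $\|Y(t)\|\leq CL^{-2}\eps e^{-t}$. We have
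\[
\dot\chi=\A\chi-\mathcal N(Y+\chi)+\mathcal N(Y)+b_2u_2,\qquad\chi(0)=y_0.
\]
As long as $\|\chi\|\leq L^{-2}$, the difference of the nonlinear terms is bounded by $CL^{-2}\|\chi\|$. Lemma \ref{lem:basic}(2) and the identity $e^{(\omega+1)T}=\eps^{-1/2}$ then give
\[
\|\chi(t)\|\leq C\rho^{2/3}e^{\omega t}\leq C\eps^{3/2}e^{-T}.
\]
The right side is smaller than $L^{-2}$. So the solution exists on all of $[0,T]$ and satisfies this bound there. This proves the first part of \eqref{eq:cycle}.

Let $w$ be as in Proposition \ref{prop:linear}, and put $\zeta=\chi-w-e^{t\A}y_0$. Then $\zeta(0)=0$ and
\[
\dot\zeta=\A\zeta+(h+1)B(Y,\dots,Y,\zeta)+f,
\]
where
\[
|f(t)|\leq C\|Y(t)\|\,\|e^{t\A}y_0\|+C\|\chi(t)\|^2\leq C(\eps\rho+\rho^{4/3})e^{2\omega t}\leq C\eps\rho\,e^{2\omega t}.
\]
By Lemma \ref{lem:basic}(2), $\|\zeta(T)\|\leq C\eps\rho\,e^{2\omega T}=Ce^{-2T}\rho$. Since $Pw(T)=-Pe^{T\A}y_0$, we have
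\[
y(T)=Y(T)+Qw(T)+Qe^{T\A}y_0+\zeta(T).
\]
The definition of $N$ gives $\|Qe^{T\A}y_0\|\leq e^{-2T}\rho$. The inputs vanish on $[1,T]$ and $T\geq2$, so Lemma \ref{lem:basic} gives
\[
\|Y(T)\|+\|Qw(T)\|\leq Ce^{-\mu T/4}\leq Ce^{-2T}\rho.
\]
In the last step we used $\rho=e^{-8q(\omega+1)T}$ and $\mu/4\geq8q(\omega+1)+2$. Altogether $\|y(T)\|\leq Ce^{-2T}\rho\leq e^{-T}\rho$, which completes the proof of \eqref{eq:cycle}.

We repeat the procedure from $y(T)$, and so on. At the resulting sampling times $T_i$ we have $\|y(T_i)\|\leq e^{-T_i}\|y_0\|$. For $T_i\leq t\leq T_{i+1}$ it follows that
\[
\|y(t)\|\leq e^{-(t-T_i)}\big(e^{-T_i}\|y_0\|\big)^\theta\leq e^{-\theta t}\|y_0\|^\theta.\qedhere
\]
\end{proof}

\begin{remark}
The H\"older exponent in \eqref{eq:holder} is optimal up to a factor of order $\log\log L$. Indeed, suppose that two actuators and some inputs achieve $\sup_t\|y(t)\|\leq\|y_0\|^{\theta'}$ on the ball of radius $\rho_L$, where $1/\log L\leq\theta'\leq1$. Theorem \ref{th:upper} with $r=\rho_L^{\theta'}$ then gives $\theta'\leq C\log\log L/\log L$.
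\end{remark}

\section{Conclusions and perspectives}
\label{sec:conclusion}

With a fixed number of internal actuators, the local theorem of \cite{GLP} cannot certify more than an exponentially small ball, because its estimate is linear in the initial datum. For the hinged KS and CH equations, two suitable actuators and a H\"older estimate enlarge this ball to radius $\exp(-(\log L)^{2+o(1)})$. At a tolerance $L^{-a}$, no fixed number of actuators and no control law can improve the exponent $2$. Theorem \ref{th:upper} also shows that, at such a tolerance, a radius polynomial in $1/L$ requires the number of actuators to grow at least like a power of $L$.

Several questions are not settled here. The exponents in \eqref{eq:result} differ by a factor of order $(\log\log L)^2$. Theorem \ref{th:upper} concerns trajectories that remain small, and it does not limit strategies with large excursions. The construction does not cover a single actuator, the other boundary conditions or boundary control. Finally, our actuators are spread over the whole interval and contain frequencies up to $L^{O(\log\log L)}$. It would be interesting to know whether actuators with bounded wavenumbers can also reach a quasi-polynomial radius.

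\appendix
\section{Estimates for the background and its linearization}
\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
By \eqref{eq:fast}, functions that contain only frequencies $k\geq K/2$ satisfy
\begin{equation}\label{eq:fastsemi}
\|e^{t\A}y\|\leq e^{-2\mu t}\|y\|,\qquad\|e^{t\A}f\|\leq Ct^{-1/2}e^{-2\mu t}|f|.
\end{equation}
We also have $\int_0^\infty t^{-1/2}e^{-\mu t}dt=\sqrt\pi L^{-2}$. If $Y\in Z_0$ and $w\in Z_j$, then $B(Y,\dots,Y,w)$ is a sine series that contains only frequencies $k\equiv\pm j\pmod K$.
\smallskip

(1) By \eqref{eq:multi} and \eqref{eq:fastsemi}, the Duhamel map of \eqref{eq:Y} is a contraction on the ball of radius $CL^{-2}\|v\|_\infty$ in $C_b([0,\infty);Z_0)$. Its iterates from zero are polynomials in $v$ and converge uniformly, so the limit is holomorphic.

Suppose that $v=\tilde v$ on $[s,t]$. Put $\Delta=Y[v]-Y[\tilde v]$ and $\Sigma=\sup_{s\leq t'\leq t}e^{\mu(t'-s)}\|\Delta(t')\|$. Duhamel's formula gives $\Sigma\leq\|\Delta(s)\|+CL^{-2}\Sigma$. Hence $\Sigma\leq2\|\Delta(s)\|$.
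\smallskip

(2) Put $\Sigma=\sup_{0\leq t\leq T}e^{-\omega't}\|\chi(t)\|$. Since $\omega'\geq\sigma_*+1$, estimate \eqref{eq:smooth} gives
\[
\Sigma\leq\|\chi(0)\|+C(L^{-1}\Sigma+f_0)\int_0^\infty(1+t^{-1/2})e^{-t}\,dt.
\]
For large $L$, the term containing $\Sigma$ on the right can be absorbed into the left side.
\smallskip

(3) The Picard iteration for \eqref{eq:w} converges in the weighted norm of part (2), uniformly in $v$. This gives holomorphy in $v$ and the invariance of $Z$. Suppose that $v=u=0$ on $[s,t]$. By part (1) with $\tilde v=0$ and by part (2),
\[
|B(Y,\dots,Y,w)(t')|\leq Ce^{(\omega-\mu)(t'-s)}\|w(s)\|\leq Ce^{-\mu(t'-s)/2}\|w(s)\|,\qquad s\leq t'\leq t.
\]
The bound on $Qw(t)$ follows by applying $Q$ to Duhamel's formula on $[s,t]$ and using \eqref{eq:fastsemi}.
\end{proof}

\end{document}
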